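# Entropy Conditions for Root-n Estimation of Data Adaptive Means without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** A known algorithm examines $n$ i.i.d. observations and selects a function from a class $\mathcal F$. The population mean of this function is to be estimated from the same observations. Hubbard, Kherad-Pajouh and van der Laan justify the plug-in estimator when $\mathcal F$ is Donsker and the selected function converges. We ask how far the condition on $\mathcal F$ can be weakened if any estimator is allowed. For densities bounded above and below and classes bounded in $L^2$, the answer is governed by $\varepsilon_r$, the accuracy with which $\mathcal F$ can be covered by $e^r$ translates of a subspace of dimension $r^2$.

Our main result is a lower bound for every such class. Unless $\varepsilon_r=O(r^{-1/2}\log r)$, the minimax squared error for the worst algorithm is not $O(1/N)$, even on average over sample sizes between $N$ and $2N$. For convex classes the failure occurs in probability, at a fixed distribution, for an algorithm whose output converges. Conversely, if $\sum_r\varepsilon_r/\sqrt r<\infty$, every algorithm with convergent output has an estimator that is asymptotically linear along a set of sample sizes of density one. This estimator is obtained non-constructively. In this sense the critical smoothness for Hölder functions in dimension $d$ is $d/4$, half the Donsker value, whereas for subgroups with smooth boundaries the Donsker exponent cannot be improved.

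**Keywords:** asymptotic linearity, data adaptive parameter, Donsker class, Gaussian width, metric entropy, minimax lower bound, sub-group analysis

## 1 Introduction

Hubbard, Kherad-Pajouh and van der Laan [1] give three procedures for inference about a parameter chosen from the data. The first two target an average of parameters generated from different training samples. The third targets the single parameter generated from the whole sample, which is usually the one an analyst wants to report. Its justification [1, Theorem 3] requires the generated influence curves to converge and to lie in a Donsker class.

The Donsker condition is designed for the plug-in estimator. A statistician who knows the algorithm might correct for its overfitting and so handle larger classes. We determine which classes can be handled, up to logarithmic factors in an entropy condition, when errors are averaged over neighbouring sample sizes. The lower and upper bounds have the form of the inequalities of Sudakov and Dudley, with metric entropy replaced by entropy modulo a subspace.

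Earlier positive results avoid Donsker conditions by restricting the algorithm, through privacy [2], information usage [3] or stability [4]. We restrict only its range. On the negative side, Nachum et al. [5] bound the error of cross-validation, which is one particular estimator.

The closest work is that of Gastpar et al. [6], who also allow any estimator that knows the algorithm. They prove that the error stays bounded away from zero for certain algorithms on classes with VC dimension of order $n^2$, or with more than $2^n$ nearly orthogonal members. Elder [7] uses error-correcting codes to leave a posterior very uncertain in one direction, an idea that underlies our construction too. These results use special classes that grow with $n$. We know of no earlier lower bound for this problem that applies to an arbitrary fixed class and locates the boundary of root-$n$ estimation.

Both of our bounds use the pinning argument of Montanari [8] and Raghavendra and Tan [9]. In the upper bound it takes the form of an i.i.d. version of a covariance inequality of Eldan [10]; see also El Alaoui and Montanari [11].

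### 1.1 Motivating example

Consider a balanced randomized trial with covariates $W\in[0,1]^d$, binary treatment $A$ and binary outcome $Y$. Put $Z=(2A-1)(2Y-1)$, so that $\mathbb E(Z\mid W)$ is the conditional treatment effect. Suppose that a rule is learned from all $n$ pairs $(W_i,Z_i)$, and that it treats a subject with probability $h_n(W)$. Its population impact, relative to treating nobody, is

$$\int h_n(w)\,z\,dP_0(w,z).\tag{1}$$

This is an analogue of the impact of the learned cholesterol rule in [1].

If $h_n$ lies in a Hölder ball of smoothness $s$, the Donsker condition asks for $s>d/2$. We will see that $s>d/4$ suffices at almost all sample sizes, and that for $s<d/4$ some rules defeat every estimator. If $h_n$ is the indicator of a subgroup with a smooth boundary, the critical smoothness does not move at all.

## 2 Methodology

Let $\nu$ be a known probability measure with $L^2(\nu)$ separable, and fix $K>1$. We observe $O_1,\dots,O_n$ i.i.d. from a member $P_0$ of

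$$\mathcal M=\{P:\ K^{-1}\le dP/d\nu\le K\}.$$

Write $Pf=\int f\,dP$, and let $P_n$ be the empirical distribution. Let $\mathcal F$ be a nonempty bounded subset of $L^2_0(\nu)$, the square integrable functions with $\nu f=0$. The centring loses nothing, because $\nu$ is known.

An *algorithm* is a sequence of measurable maps $f_n=f_n(O_1,\dots,O_n)$ with values in $\mathcal F$. It is *symmetric* if it depends on the data only through $P_n$. The estimand is $P_0f_n$. An *estimator* $\psi_n$ is any measurable function of the data, and may be designed for the algorithm at hand. Define

$$R_N(\mathcal F)=\sup_{(f_n)}\ \inf_{(\psi_n)}\ \sup_{P\in\mathcal M}\ \sum_{n=N}^{2N-1}\mathbb E_P(\psi_n-Pf_n)^2 .$$

The sum has $N$ terms, so the root-$n$ rate corresponds to $R_N=O(1)$.

Let $B$ denote the unit ball. Put $\varepsilon_0=\sup_{f\in\mathcal F}\|f\|$, and for integers $r\ge1$ put

$$\varepsilon_r(\mathcal F)=\inf\{\varepsilon:\ \mathcal F\subset E+\mathcal N+\varepsilon B\ \text{ for a subspace } E \text{ and a set } \mathcal N \text{ with } \dim E\le r^2,\ |\mathcal N|\le e^r\}.$$

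Without $E$ these are entropy numbers, and without $\mathcal N$ they are Kolmogorov widths. Our bounds involve

$$\Lambda(\mathcal F)=\sup_{r\ge2}\frac{\sqrt r\,\varepsilon_r}{\log r},\qquad J(\mathcal F)=\varepsilon_0+\sum_{r\ge1}\frac{\varepsilon_r}{\sqrt r}.$$

The letters $c,C$ denote positive constants, which are absolute except in the examples. All proofs are in the Supplemental Material below.

### 2.1 Generating the parameter from an arbitrary class: a lower bound for all estimators

**Theorem 1** *For every bounded $\mathcal F\subset L^2_0(\nu)$,*

$$\liminf_{N\to\infty}R_N(\mathcal F)^{1/2}\ge c\,\Lambda(\mathcal F).$$

*The bound remains true if only symmetric algorithms are allowed.*

No orthogonality, product structure or convexity is assumed. The proof starts from a Gaussian prior and conditions it on about $r$ lists of random lengths, each known to contain a coarse description of the truth. At any given sample size there is a constant chance that one list has a critical length, at which the posterior is split between its true entry and the others. The algorithm then selects a parameter on which these two possibilities disagree.

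### 2.2 Requiring the generated parameter to converge

Theorem 1 lets the distribution and the algorithm change with $N$. For convex classes neither needs to change.

**Theorem 2** *Let $\mathcal F$ be bounded and convex with $\Lambda(\mathcal F)=\infty$, and let $f_*\in\mathcal F$. There is a symmetric algorithm with $\|f_n-f_*\|\to0$, uniformly in the data, that has the following property. For every sequence of estimators there is a $P_0\in\mathcal M$ such that, for all $M<\infty$,*

$$\limsup_{N\to\infty}\frac1N\sum_{n=N}^{2N-1}\mathbb P_{P_0}\big(\sqrt n\,|\psi_n-P_0f_n|>M\big)\ge c .$$

For a mean the plug-in estimator has no remainder term, and here the influence curves converge. Thus every hypothesis of [1, Theorem 3] holds except the Donsker condition. Yet no estimator is root-$n$ consistent throughout $\mathcal M$, even if a set of sample sizes of density zero is disregarded.

### 2.3 Using knowledge of the algorithm in place of the Donsker condition

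**Theorem 3** *Suppose that $J(\mathcal F)<\infty$.*

*(a) For every $N$, $R_N(\mathcal F)^{1/2}\le C\sqrt K\,J(\mathcal F)$.*

*(b) Every algorithm has a sequence of estimators with the following property. Suppose that under $P_0\in\mathcal M$ we have $\|f_n-f_0\|\to0$ in probability for a fixed $f_0$. Then*

$$\psi_n-P_0f_n=(P_n-P_0)f_0+o_P(n^{-1/2})$$

*along a set of integers $n$ of density one, which may depend on $P_0$. Moreover, $\mathrm{Var}_{P_0}f_0$ can be estimated consistently.*

The influence curve is the one in [1, Theorem 3]. If its variance is positive, Wald intervals have nominal limiting coverage along the same set. The estimator comes from a minimax theorem, and we give no procedure for computing it. We also make no claim about the exceptional sample sizes.

The lower and upper bounds match up to logarithms. If $\varepsilon_r\asymp r^{-1/2}(\log r)^\beta$, then Theorem 3 applies for $\beta<-1$, while $R_N\to\infty$ for $\beta>1$.

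## 3 Examples

In Sections 3.1 and 3.2 the parameter is (1), and $\nu$ is uniform on $[0,1]^d\times\{-1,1\}$.

### 3.1 Inference for the impact of a smooth treatment rule

Let $h$ range over the functions with $0\le h\le1$ in the unit Hölder ball of order $s$. Then $\varepsilon_r\asymp r^{-2s/d}$. Theorem 3 applies when $s>d/4$, and Theorem 2 applies when $s<d/4$. The class is Donsker for $s>d/2$ and is not Donsker for $s<d/2$ [12].

### 3.2 Inference for the impact of treating a data adaptively determined subgroup

Let $d\ge2$ and $h(w)=1\{w_d\le b(w_1,\dots,w_{d-1})\}$, with $b$ in the unit Hölder ball of order $\gamma$. This class is Donsker when $\gamma>d-1$ [12]. When $\gamma<d-1$,

$$\varepsilon_r\ge c\,r^{-\gamma/(d-1+\gamma)},$$

so $R_N\to\infty$. For these subgroups, the smoothness exponent required by [1] cannot be lowered by any choice of estimator.

### 3.3 Classes with the same entropy and different answers

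Let $(\phi_{ji})$ be orthonormal in $L_0^2(\nu)$. Let $1\le q\le2$, $\kappa=1/q-1/2$ and $\alpha>\kappa$, and consider the Besov body

$$\mathcal F=\Big\{\sum_{j\ge0}\sum_{i\le2^j}\beta_{ji}\phi_{ji}:\ \|\beta_{j\cdot}\|_q\le2^{-j(\alpha-\kappa)}\text{ for all }j\Big\}.$$

Its metric entropy has order $\varepsilon^{-1/\alpha}$ for every $q$ [13]. However, for $r\ge2$,

$$c\,r^{-(2\alpha-\kappa)}\le\varepsilon_r\le C\,r^{-(2\alpha-\kappa)}(\log r)^\kappa,$$

so the threshold is $\alpha=1/(2q)$. For instance, with $\alpha=1/3$, Theorem 3 applies when $q=2$ and Theorem 2 applies when $q=4/3$. The order of the metric entropy therefore cannot decide the question.

## 4 Conclusion

For means generated by a known algorithm, the obstruction to root-$n$ estimation at almost all sample sizes is entropy that survives the removal of a subspace. Up to logarithms, one may remove $\varepsilon^{-4}$ dimensions at resolution $\varepsilon$, and what remains must have entropy at most $\varepsilon^{-2}$. Beyond this boundary, a root-$n$ guarantee requires a restriction on the algorithm or the model, or a different target such as the sample-split parameter of [1]. We have not closed the logarithmic gap, nor characterized the classes for which root-$n$ estimation is possible at every sample size.

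## Supplemental Material

### S.1 Notation and standard inequalities

Let $Q_E$ be the orthogonal projection onto $E^\perp$. Let $G,G'$ be independent standard Gaussian vectors, and put $w(T)=\mathbb E\sup_{u\in T}\langle u,G\rangle$. We use the following facts.

**(G1)** [14] If $T$ has $M$ points at mutual distance at least $\delta$, then $w(T)\ge c\delta\sqrt{\log M}$. If $T\subset B$ is finite, then $\mathbb E\max_{u\in T}\langle u,G\rangle^2\le C\log(2|T|)$. For a linear map $A$, $w(AT)\le\|A\|w(T)$. A $\rho$-Lipschitz function of $G$ has variance at most $\rho^2$.

**(G2)** (Maurey–Pisier [15]) For a smooth Lipschitz map $\Phi$ between Euclidean spaces and a convex function $\varphi$,
$$\mathbb E\varphi\big(\Phi(G)-\mathbb E\Phi(G)\big)\le\mathbb E\varphi\big(\tfrac\pi2\Phi'(G)G'\big).$$

**(G3)** (Noncommutative Khintchine [16]) For symmetric matrices $A_i$ and even $p\ge2$,
$$\mathbb E\,\mathrm{tr}\Big(\sum_i G_iA_i\Big)^p\le(C\sqrt p)^p\,\mathrm{tr}\Big(\sum_i A_i^2\Big)^{p/2}.$$

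**(G4)** (Talagrand [17]) A law $\mu$ can be coupled with $\gamma=N(x,\sigma^2I)$ at mean squared distance at most $2\sigma^2\mathrm{KL}(\mu\|\gamma)$.

### S.2 Two geometric lemmas

The first lemma extracts a finite set whose width survives every low-dimensional quotient.

**Lemma 1** *There is an absolute $\delta>0$ with the following property. Let $m\ge1$ and $\ell\ge2$ be integers, and let $T_0$ lie in the unit ball of a Hilbert space. Suppose that, whenever $\dim E\le m$, the set $Q_ET_0$ has $\lceil e^\ell\rceil$ points at mutual distance at least $1/12$. Then there is a symmetric set $T\subset T_0\cup(-T_0)$ with $|T|\le2m\lceil e^\ell\rceil$ such that $w(Q_ET)\ge\delta\sqrt\ell$ whenever $\dim E\le\delta m$.*

*Proof.* Set $S_0=0$. For $g=1,\dots,m$, let $E_g$ be spanned by the eigenvectors of $S_{g-1}$ with eigenvalue above $1$. Choose $T_g\subset T_0$ of size $\lceil e^\ell\rceil$ whose projections $v=Q_{E_g}u$ are $1/12$-separated. Let $\Sigma_g$ be the average of $v\otimes v$ over $T_g$, and put $S_g=S_{g-1}+\Sigma_g$. The choice is possible because $\dim E_g\le\mathrm{tr}\,S_{g-1}<m$. Let $T=\bigcup_g\pm T_g$.

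By construction $\mathrm{tr}(S_{g-1}\Sigma_g)\le1$ and $\mathrm{tr}\,\Sigma_g^2\le1$, so $\mathrm{tr}\,S_m^2\le3m$. If $\dim E\le\delta m$, Cauchy–Schwarz gives $\mathrm{tr}\{(I-Q_E)S_m\}\le\sqrt{3\delta}\,m$. Hence, for some $g$, at least half of the points of $T_g$ satisfy $\|(I-Q_E)v\|\le(12\delta)^{1/4}$. For two such points,

$$2\|Q_E(u-u')\|\ge\langle u-u',Q_E(v-v')\rangle\ge\|v-v'\|^2-4(12\delta)^{1/4}.$$

The right side is at least $1/288$ for small $\delta$. Apply (G1), and decrease $\delta$ if necessary. ∎

The second lemma implies that such a set has large width already within a small ball of its convex hull. It is in the spirit of Pisier's bounds on the Gaussian widths of quotients [18], and smoothing is used for a related purpose in [19]. We need a logarithm that involves neither the ambient dimension nor $|T|$.

**Lemma 2** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $T$ be a finite symmetric subset of a Euclidean space, and let $k\ge3$ and $a>0$. If $w(\mathrm{conv}\,T\cap ak^{-1/2}B)\le a$, then some subspace $E$ with $\dim E\le C_\eta k$ satisfies*

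$$w(Q_ET)\le\eta\,w(T)+C_\eta\,a\sqrt{\log k}.$$

*Proof.* Let $h(x)=\max_{u\in T}\langle u,x\rangle$ and $\mathcal C=\{h\le2a\}$. The support function of $\mathrm{conv}\,T\cap ak^{-1/2}B$ is

$$x\mapsto\min_y\{h(x-y)+ak^{-1/2}\|y\|\}.$$

By Markov's inequality, $\mathrm{dist}(G,\mathcal C)\le2\sqrt k$ with probability at least $1/2$. This distance has variance at most one, so $\mathbb E\,\mathrm{dist}^2(G,\mathcal C)\le Ck$.

Let $D$ be the gradient of the convex function $\frac12\mathrm{dist}^2(\cdot,\mathcal C)$. It is odd and $1$-Lipschitz, and $x-D(x)\in\mathcal C$. Its derivative $H$ exists almost everywhere, is symmetric, and satisfies $0\preceq H\preceq I$. Put $\bar H=\mathbb EH(G/2)$. Integration by parts and convexity give

$$\tfrac14\mathrm{tr}\,\bar H=\mathbb E\langle D(G/2),G/2\rangle\le\tfrac12\mathbb E\,\mathrm{dist}^2(G,\mathcal C)\le Ck.$$

Let $\beta=\eta^2/5$, and let $E$ be spanned by the eigenvectors of $\bar H$ with eigenvalue above $\beta$. Then $\dim E\le Ck/\beta$. Write $Q=Q_E$.

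For $0<\tau\le1/4$, decompose $G/2$ in law as $\tau Y+Z$. Here $Y$ is standard Gaussian on $E^\perp$, and $Z\sim N(0,I/4-\tau^2Q)$ is independent of $Y$. For $y\in E^\perp$ define

$$\Phi(y)=\mathbb ED(\tau y+Z),\qquad M(y)=\mathbb EH(\tau y+Z).$$

Then $\tau y-\Phi(y)\in\mathcal C$, $\mathbb E\Phi(Y)=0$ and $\Phi'=\tau MQ$. By (G2) and (G1),

$$\tau\,w(QT)=\mathbb Eh(\tau Y)\le2a+\mathbb Eh(\Phi(Y))\le2a+\tfrac\pi2\,\tau\,w(T)\,\mathbb E\|M(Y)Q\|.\tag{2}$$

Since $M^2\preceq M$, we have $\|MQ\|^2\le\|QMQ\|\le\beta+\|M-\bar H\|$.

It remains to bound $\|M-\bar H\|$. Let $\sigma^2=1/4-\tau^2\ge1/9$, and let $\zeta_i$ be the coordinates of $QZ/\sigma$ in an orthonormal basis of $E^\perp$. Then

$$\partial_iM(y)=(\tau/\sigma)\,\mathbb E\{\zeta_iH(\tau y+Z)\}.$$

Bessel's inequality gives, for every $x$,

$$\sum_i\|\partial_iM(y)x\|^2\le9\tau^2\,\mathbb E\|H(\tau y+Z)x\|^2\le9\tau^2\langle x,M(y)x\rangle.$$

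Thus $\sum_i(\partial_iM)^2\preceq9\tau^2M$. Apply (G2) and (G3) with $p=2\lceil\log k\rceil$, using $\mathbb EM(Y)=\bar H$ and $\mathrm{tr}\,M^{p/2}\le\mathrm{tr}\,M$. This gives

$$\mathbb E\|M(Y)-\bar H\|\le C\tau\sqrt p\,(\mathrm{tr}\,\bar H)^{1/p}\le C\tau\sqrt{\log k}.$$

Choose $\tau=c\beta/\sqrt{\log k}$, so that the right side is at most $\beta$. Then $\frac\pi2\mathbb E\|M(Y)Q\|\le\frac\pi2\sqrt{2\beta}\le\eta$, and (2) proves the lemma. ∎

### S.3 Side information that leaves the posterior undecided

Let $\theta$ be a random vector and $b$ a positive integer. Fix a conditional law, given $\theta$, for a variable $U$ with values in a set $\mathcal U$ of at most $2^b$ points.

A *message* is a finite-valued variable $S$, specified by its conditional law given $\theta$, whose mutual information satisfies $\mathrm I(S;\theta)\le2b^2$. An *observation* is any random vector $X$ specified by its conditional law given $\theta$. We always generate $U$, $S$ and $X$ independently given $\theta$. We write $\theta'$ for a draw from the law of $\theta$ given $(X,S)$, made with fresh randomness.

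**Lemma 3** *There is a message $S^*$ with the following property. Let $X$ be an observation, and let $(\Gamma_u)_{u\in\mathcal U}$ be measurable sets such that*

$$\mathbb P\{(\theta,\theta')\in\Gamma_U\}\ge0.9\quad\text{for every message }S.\tag{3}$$

*Then for $S=S^*$, with probability at least $c$,*

$$\max_u\ \mathbb P\{(\theta,\theta')\in\Gamma_u\mid X,S^*\}\ge c.$$

*Proof.* **The message.** Let $U_1,\dots,U_b,V_1,\dots,V_b$ be conditionally independent copies of $U$ given $\theta$. Independently, draw $\kappa$ uniformly from $\{0,\dots,b-1\}$, and draw $m_1,\dots,m_b$ independently and uniformly from $\{0,\dots,b\}$. The list $L_g$ contains $U_g$, and contains each other point of $\mathcal U$ independently with probability $2^{-m_g}$. Put

$$S^*=\big(\kappa,V_1,\dots,V_\kappa,(m_g,L_g)_{g\le b}\big).$$

Let $S_g$ be $S^*$ with the pair $(m_g,L_g)$ deleted, and let $S_{gh}$ be $S^*$ with pairs $g$ and $h$ deleted. All of these are messages, since they depend on $\theta$ only through $2b$ variables with values in $\mathcal U$.

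**One list.** Fix $g$, and write $p(u)=\mathbb P(U_g=u\mid X,S_g)$. Let $\Delta(u,u')$ be the measure of $\Gamma_u$ under the product of the laws of $\theta$ given $(X,S_g,U_g=u)$ and given $(X,S_g,U_g=u')$. Define

$$\beta=\sum_{u':\,p(u')\le p(U_g)}p(u')\Delta(U_g,u'),\qquad m_g^*=\max\Big\{0,\Big\lfloor\log_2\frac1{80\,p(U_g)}\Big\rfloor\Big\}.$$

Pairs $(u,u')$ with $p(u')>p(u)$ have $p\otimes p$-measure at most $1/2$. So (3), applied to $S_g$, gives $\mathbb E\beta\ge0.4$. Since $\beta\le1$, it follows that $\mathbb P(\beta\ge1/5)\ge1/4$. Also, $m_g^*>b$ forces $p(U_g)\le2^{-b}/160$, which has probability at most $1/160$.

Let $\mathcal B_g=\{m_g=m_g^*\}$. Since $m_g$ is independent of $(X,S_g,U_g)$,

$$\mathbb P(\mathcal B_g)\le\frac1b,\qquad\mathbb P(\mathcal B_g,\ \beta\ge1/5)\ge\frac1{10b}.$$

Condition on a value of $(X,S_g,U_g,m_g)$ in the latter event, and put $q=2^{-m_g}$. Then $p(U_g)\le q\le160\,p(U_g)$, and either $q=1$ or $q\ge80\,p(U_g)$.

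Let $\beta_L$ be the sum defining $\beta$, restricted to $u'\in L_g$. Its conditional mean is at least $q/5$. Its conditional variance is at most $p(U_g)$ times that mean, and is zero if $q=1$. By Chebyshev's inequality, $\beta_L\ge q/10$ with probability at least $3/4$. By Markov's inequality, $p(L_g)\le p(U_g)+4q\le5q$ with probability at least $3/4$. Let $\mathcal A_g\subset\mathcal B_g$ be the event that $\mathcal B_g$, $\beta\ge1/5$ and these two inequalities all hold. Then $\mathbb P(\mathcal A_g)\ge1/(20b)$.

Every member of a list is equally likely to have produced it. Given $(X,S^*)$, the law of $U_g$ is therefore $p$ restricted to $L_g$ and normalized. Once $U_g$ is given, the list carries no further information about $\theta$. Hence on $\mathcal A_g$, taking $u$ equal to the realized $U_g$,

$$\max_u\mathbb P\{(\theta,\theta')\in\Gamma_u\mid X,S^*\}\ge\frac{p(U_g)\,\beta_L}{p(L_g)^2}\ge\frac1{40000}.$$

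**Two lists.** We claim that $\mathbb P(\mathcal B_g\cap\mathcal B_h)\le C/b^2$ for $g\ne h$. Given this, the second moment inequality yields $\mathbb P(\bigcup_g\mathcal A_g)\ge(1/20)^2/(1+C)$, which proves the lemma.

Put $\mathcal G=(X,S_{gh})$, and let $\mathcal G_0$ consist of $X$ and the pairs $(m_i,L_i)$ with $i\ne g,h$. Write $\mathrm H$ for Shannon entropy. When $\kappa=i$, we may exchange $U_h$ with $V_{i+1}$. This gives the pinning bound

$$\mathrm I(U_g;U_h\mid\mathcal G)=\frac1b\sum_{i=0}^{b-1}\big\{\mathrm H(U_g\mid\mathcal G_0,V_1,\dots,V_i)-\mathrm H(U_g\mid\mathcal G_0,V_1,\dots,V_{i+1})\big\}\le1.\tag{4}$$

Realize $L_h$ as $L(m_h)$, where $\mathcal U=L(0)\supset\dots\supset L(b)$ and each step deletes every point other than $U_h$ independently with probability $1/2$. Realize $L_g$ in the same way from its own chain. Define

$$Z_j=\frac{\mathbb P\{U_g=u\mid\mathcal G,L(0),\dots,L(j)\}}{\mathbb P\{U_g=u\mid\mathcal G\}}\bigg|_{u=U_g}.$$

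The numerator depends on the lists only through $L(j)$. So $p(U_g)$ equals $Z_{m_h}$ times a factor that does not involve $m_g$ or $m_h$.

We bound the range of $\log Z_j$ by a maximal inequality, as in [20]. Let $\mathbb Q$ make $U_g$ and the chain $L(\cdot)$ conditionally independent given $\mathcal G$, keeping the law of $\mathcal G$ and both conditional marginals. Then $(Z_j)$ is the density process of $\mathbb P$ with respect to $\mathbb Q$, and $Z_0=1$. By (4) and data processing, $\mathbb E\log Z_b\le1$.

Let $Z^*=\max_jZ_j$. Doob's inequality gives $x\,\mathbb Q(Z^*\ge x)\le\mathbb P(Z^*\ge x)$, which integrates to $\mathbb E_{\mathbb Q}Z^*\le1+\mathbb E\log Z^*$. Since $\log x\le x/e$,

$$\mathbb E\log Z^*\le\mathbb E\log Z_b+e^{-1}\mathbb E(Z^*/Z_b)\le1+e^{-1}\mathbb E_{\mathbb Q}Z^*<\infty.$$

Together these give $\mathbb E\log Z^*\le3$. Stopping at the first passage below $e^{-x}$ gives $\mathbb P(\min_jZ_j\le e^{-x})\le e^{-x}$. Thus $\Omega=\max_j\log Z_j-\min_j\log Z_j$ has mean at most $4$.

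Now fix all the randomness except $(m_g,m_h)$. As $m_h$ varies, $m_g^*$ takes at most $2+\Omega/\log2$ values. On $\mathcal B_g\cap\mathcal B_h$, the index $m_g$ is one of these values, and $m_h=m_h^*$ is then determined by $m_g$. So at most $2+\Omega/\log2$ of the $(b+1)^2$ equally likely pairs lie in $\mathcal B_g\cap\mathcal B_h$. Taking expectations proves the claim. ∎

### S.4 The Gaussian shift model

Consider a finitely supported prior on a finite-dimensional subspace of a Hilbert space. Draw $\theta$ from it, draw $t$ uniformly from $[1,2]$, and observe $t$ and $X=\sqrt t\,\theta+G$ in that subspace. Let $\theta'$ be a fresh posterior draw.

Call $\mathcal F$ *ambiguous at level $A$* if there are such a prior and a finite set $\mathcal F'\subset\mathrm{conv}\,\mathcal F$ for which

$$\mathbb P\Big[\max_{f\in\mathcal F'}\mathbb P\{|\langle f,\theta-\theta'\rangle|>A\mid t,X\}>c_1\Big]>c_1.\tag{5}$$

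**Proposition 4** *For suitable absolute constants $c_0,c_1>0$, every bounded subset $\mathcal F$ of a Hilbert space is ambiguous at each level $0<A<c_0\Lambda(\mathcal F)$.*

*Proof.* Put $\lambda(r)=\sqrt r\,\varepsilon_r/\log r$. It suffices to reach level $c\lambda(r)$ for those $r$ with $\lambda(r)=\max_{2\le r'\le r}\lambda(r')>0$.

If $r$ is below any fixed absolute constant, take $f$ with $\|f\|>\varepsilon_0/2$ and the uniform prior on $\pm f/\|f\|$. Both posterior weights are bounded below when $|X|\le1$. This gives level $\varepsilon_0\ge c\lambda(r)$.

Now let $r$ be large, and put $\varepsilon=\varepsilon_r$. Maximality of $\lambda(r)$ gives $\varepsilon_{\lfloor r/2\rfloor}\le2\varepsilon$.

**Localization.** Write $\mathcal F\subset E_0+\mathcal N_0+3\varepsilon B$ with $\dim E_0\le r^2/4$ and $|\mathcal N_0|\le e^{r/2}$. Partition $\mathcal F$ according to the point of $\mathcal N_0$ used, and let $f^\circ$ be a fixed representative of the cell containing $f$. Then

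$$T_0=\{Q_{E_0}(f-f^\circ)/(6\varepsilon):f\in\mathcal F\}\subset B.$$

Let $m=\lfloor r^2/2\rfloor$ and $\ell=\lceil c_2r/\log r\rceil$, where $c_2$ is a small constant chosen below. The hypothesis of Lemma 1 holds. Indeed, if it failed, a maximal separated set would give $T_0\subset E+\mathcal N+B/12$ with $\dim E\le m$ and $|\mathcal N|\le e^{r/2}$. Then

$$\mathcal F\subset(E_0+E)+(\{f^\circ\}+6\varepsilon\mathcal N)+(\varepsilon/2)B,$$

which contradicts the definition of $\varepsilon_r$.

Take $T$ from Lemma 1 and work in its span, which is orthogonal to $E_0$. For large $r$ we have $\log(2|T|)\le2\ell$, so $w(T)\le C\sqrt\ell$. Fix an absolute $\eta$ with $\eta\,w(T)\le\delta\sqrt\ell/4$, and put

$$k=\frac{\delta m}{C_\eta},\qquad a=\frac{\delta\sqrt\ell}{4C_\eta\sqrt{\log k}},\qquad\rho=\frac a{\sqrt k},\qquad\mathcal K=\mathrm{conv}\,T\cap\rho B.$$

With these values the conclusion of Lemma 2 would contradict Lemma 1. Hence $w(\mathcal K)>a$. Note that $k\asymp r^2$ and $a^2\asymp\ell/\log r$, with constants that do not depend on $c_2$.

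**The variable $U$.** Let $\theta$ be standard Gaussian, and let $\mu(\theta)$ maximize $\langle\cdot,\theta\rangle$ over $\mathcal K$. Given $\theta$, let $U$ be the average of $j=\lceil C_2\log r\rceil$ independent draws from a law on $T$ with mean $\mu(\theta)$. Then $U$ takes values in a set $\mathcal U\subset\mathrm{conv}\,T$ of at most $2^b$ points, where $b=3\ell j\le12C_2c_2r$.

Fix $t\in[1,2]$. We verify (3) for $X=\sqrt t\,\theta+G$ and $\Gamma_u=\{\langle u,\theta-\theta'\rangle>a/6\}$.

Let $S$ be a message. Conditional independence gives $\mathrm I(S;\theta\mid X)\le\mathrm I(S;\theta)\le2b^2$. The law of $\theta$ given $X$ alone is $N\big(\sqrt tX/(1+t),I/(1+t)\big)$. Apply (G4) conditionally on $(X,S)$ to couple $\theta'$ with a draw from this law. We obtain

$$\theta'=\frac t{1+t}\,\theta+\zeta+y,$$

where $\zeta$ is a centred Gaussian vector independent of $\theta$ with covariance at most $I$, and $\mathbb E\|y\|^2\le2b^2$. Therefore

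$$\langle U,\theta-\theta'\rangle=\frac{\langle\mu(\theta),\theta\rangle}{1+t}-\langle\mu(\theta),\zeta\rangle-\langle\mu(\theta),y\rangle+\langle U-\mu(\theta),\theta-\theta'\rangle.$$

The first term has mean $w(\mathcal K)/(1+t)>a/3$ and standard deviation at most $\rho$. The next two terms have $L^2$ norms at most $\rho$ and $\sqrt2\,b\rho$.

For the last term, $U$ is independent of $\theta'$ given $\theta$. Its second moment is therefore at most $j^{-1}\mathbb E\max_{u\in T}\langle u,\theta-\theta'\rangle^2$. This is at most $C\ell/j$, because $\theta$ and $\theta'$ are each standard Gaussian.

Choose $C_2$ so that $\sqrt{C\ell/j}\le a/50$. Then choose $c_2$ so that $\rho(2+\sqrt2\,b)\le a/50$ for large $r$. By Chebyshev's inequality, $\mathbb P\{\langle U,\theta-\theta'\rangle\le a/6\}\le(6/25)^2<0.1$. This is (3).

**The prior.** Lemma 3 applies for every $t$ with the same $S^*$. Average over $t$. For some value $s$ of $S^*$, the conclusion of the lemma then holds with conditional probability at least $c$ given $S^*=s$. Take the law of $\theta$ given $S^*=s$ as the prior.

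Approximate this prior weakly by finitely supported ones. At each $(t,x)$ the marginal densities converge and the posteriors converge weakly. The sets $\Gamma_u$ are open. By Fatou's lemma, the conclusion therefore persists, with halved constants, for some finitely supported prior.

Finally, each $u\in\mathcal U$ equals $Q_{E_0}(f-f')/(6\varepsilon)$ for some $f,f'\in\mathrm{conv}\,\mathcal F$. Collect these functions in $\mathcal F'$. Since $\theta-\theta'\perp E_0$, on $\Gamma_u$ one of $|\langle f,\theta-\theta'\rangle|$ and $|\langle f',\theta-\theta'\rangle|$ exceeds $\varepsilon a/2\ge c\lambda(r)$. This gives (5). ∎

### S.5 Proofs of Theorems 1 and 2

Call $P_*\in\mathcal M$ *interior* if its density is bounded away from both $K^{-1}$ and $K$. Write $\mathcal F_*=\{f-P_*f:f\in\mathcal F\}\subset L^2_0(P_*)$.

**Lemma 5** *Let $P_*$ be interior and $0<A<c_0\Lambda(\mathcal F_*)$. There is a finite set $\mathcal F'\subset\mathrm{conv}\,\mathcal F$ and, for all large $N$, there are a finitely supported prior $\Pi_N$ on interior distributions and symmetric $\mathcal F'$-valued maps $f_n$ such that*

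$$\mathbb P\Big[\mathbb P\{\sqrt N\,|Pf_n-P'f_n|>A\mid n,O_1,\dots,O_n\}>c_1\Big]>c_1.\tag{6}$$

*Here $n$ is uniform on $\{N,\dots,2N-1\}$, $P\sim\Pi_N$ generates the data, and $P'$ is a fresh posterior draw. As $N\to\infty$, the densities in the support of $\Pi_N$ converge uniformly to that of $P_*$.*

*Proof.* Apply Proposition 4 to $\mathcal F_*$. Let $\phi$ be the vector of functions in an orthonormal basis of the subspace carrying the prior. Let $\phi_N$ be $\phi\,1\{|\phi|\le N^{1/8}\}$ minus its $P_*$-mean, and set

$$dP_{\theta,N}=(1+N^{-1/2}\,\theta\cdot\phi_N)\,dP_*.$$

Let $\Pi_N$ be the image of the prior under $\theta\mapsto P_{\theta,N}$. The densities converge uniformly, and $\sqrt N(P_{\theta,N}-P_{\theta',N})f\to\langle f,\theta-\theta'\rangle$.

Fix $t$, and put $n=\lfloor tN\rfloor$ and $X_n=n^{-1/2}\sum_i\phi_N(O_i)$. Under $P_{\theta_0,N}$, the Lindeberg theorem gives $X_n\Rightarrow\sqrt t\,\theta_0+G$. A Taylor expansion shows that the log likelihood of $\theta$, relative to $P_*$, is $\sqrt t\,\theta\cdot X_n-t\|\theta\|^2/2+o_P(1)$. So the finite vector of posterior weights converges in law to its counterpart in the Gaussian model.

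The event in (5) is open as a set of weight vectors. The portmanteau theorem and Fatou's lemma in $t$ now give (6), if $f_n$ is chosen to maximize the posterior probability appearing there. ∎

**Proof of Theorem 1.** Apply Lemma 5 with $P_*=\nu$. On the event in (6), the posterior variance of $Pf_n$ is at least $c_1A^2/(2N)$.

Take a finite subset of $\mathcal F$ whose convex hull contains $\mathcal F'$. Posterior variance is a convex function of $f$, so some member of this subset has at least as large a posterior variance. Let the algorithm select the member of largest posterior variance. This algorithm is symmetric, and its Bayes risk, summed over $N\le n<2N$, is at least $c_1^2A^2/2$. Let $A\uparrow c_0\Lambda(\mathcal F)$. ∎

**Proof of Theorem 2.** Put $\mathcal F_j=f_*+(\mathcal F-f_*)/j$, which is a convex subset of $\mathcal F$. The isomorphism $f\mapsto f-P_*f$ from $L_0^2(\nu)$ to $L_0^2(P_*)$ changes norms by a factor of at most $\sqrt K$ in either direction. So Lemma 5 applies to $\mathcal F_j$ at every interior $P_*$, with $A=2j$. By (6) and the triangle inequality, every estimator then satisfies

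$$\mathbb P\{\sqrt N\,|\psi_n-Pf_n|>j\}\ge c_1^2/2.\tag{7}$$

We build a Markov chain of interior distributions $P^{(j)}$, with densities $p^{(j)}$, that has finitely many states at each step. Start with $P^{(0)}=\nu$ and $N_0=1$. Draw $P^{(j)}$ from the prior $\Pi_{N_j}$ that Lemma 5 provides for $\mathcal F_j$ at $P_*=P^{(j-1)}$. Here $N_j\ge2N_{j-1}$ is deterministic, and is so large that at every state:

1. Lemma 5 holds, and $\|p^{(j)}-p^{(j-1)}\|_\infty\le2^{-j}/N_{j-1}$;
2. for $n\ge N_j$, a symmetric rule recovers $P^{(j-1)}$ from $n$ observations of $P^{(j)}$ with error probability at most $1/j$.

For the second property, compare the empirical frequencies of finitely many events that separate the possible values of $P^{(j-1)}$.

For $N_j\le n<2N_j$, the algorithm estimates $P^{(j-1)}$ by this rule and then applies the corresponding map from Lemma 5. For all other $n$ it returns $f_*$. On block $j$ we have $\|f_n-f_*\|\le2\varepsilon_0/j$.

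The densities converge uniformly to that of some $P^{(\infty)}\in\mathcal M$, with $\|p^{(\infty)}-p^{(j)}\|_\infty\le2^{-j}/N_j$. On block $j$, replacing $P^{(j)}$ by $P^{(\infty)}$ changes the law of the data by at most $2^{1-j}$ in total variation. It changes $\sqrt{N_j}\,Pf_n$ by at most $\varepsilon_0$.

Given a sequence of estimators, let $\beta_j(P)$ be the average over block $j$ of $\mathbb P_P(\sqrt n\,|\psi_n-Pf_n|>j-\varepsilon_0)$. By (7),

$$\mathbb E\beta_j(P^{(\infty)})\ge c_1^2/2-1/j-2^{1-j}.$$

Since $\beta_j\le1$, Fatou's lemma gives $\mathbb E\limsup_j\beta_j(P^{(\infty)})\ge c_1^2/2$. Some realization $P_0$ of $P^{(\infty)}$ therefore has $\limsup_j\beta_j(P_0)\ge c_1^2/2$. ∎

### S.6 Proof of Theorem 3

We may assume that $\varepsilon_0>0$.

**Part (a).** Fix an algorithm. We may restrict attention to estimators bounded by $\sqrt K\varepsilon_0$. These form a convex, weakly compact subset of $\prod_{n=N}^{2N-1}L^2(\nu^n)$. The risk is convex and weakly lower semicontinuous in the estimator, and linear in a prior. By the minimax theorem [21], the minimax risk is the supremum of the Bayes risks of finitely supported priors.

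Fix such a prior. Write $\mathbb E_n$, $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ for conditional moments given $O_1,\dots,O_n$. The Bayes risk is at most $V(\mathcal F)^2$, where

$$V(\mathcal G)^2=\sum_{n=N}^{2N-1}\mathbb E\sup_{f\in\mathcal G}\mathrm{Var}_n(Pf).$$

The functional $V$ is homogeneous, and is subadditive under sums of sets.

*Balls.* Define the operator $A_n$ by $\langle A_nf,g\rangle=\mathrm{Cov}_n(Pf,Pg)$. Fix $f$, and put $M_n=\mathbb E_n(Pf)$. For every $g$,

$$\langle A_nf,g\rangle=\mathbb E_n\{(Pf-M_n)g(O_{n+1})\}=\mathbb E_n\{(M_{n+1}-M_n)g(O_{n+1})\}.$$

Since $\mathbb E_ng^2(O_{n+1})\le K\|g\|^2$, Cauchy–Schwarz gives $\|A_nf\|^2\le K\,\mathbb E_n(M_{n+1}-M_n)^2$. Sum the martingale increments, and compare $M_N$ with the sample mean:

$$\sum_{n\ge N}\mathbb E\|A_nf\|^2\le K\,\mathbb E\,\mathrm{Var}_N(Pf)\le K^2\|f\|^2/N.$$

Let $E$ have orthonormal basis $\phi_1,\dots,\phi_k$. On $E\cap B$ we have $\mathrm{Var}_n(Pf)\le(\sum_i\|A_n\phi_i\|^2)^{1/2}$. Cauchy–Schwarz over the $N$ sample sizes now gives

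$$V(E\cap B)^2\le K\sqrt k.\tag{8}$$

*Finite sets.* Let $\mathcal G\subset B$ have at most $e^\ell$ members, with $\ell\ge1$. Estimate $Pg$ by the sample mean of $g$ clipped at $\pm\sqrt{Kn/\ell}$. Since $Pg^2\le K$, the bias is at most $\sqrt{K\ell/n}$. By Bernstein's inequality and a union bound, the largest squared error over $\mathcal G$ has mean at most $CK\ell/n$. A posterior variance is at most the posterior squared error of any estimator, so

$$V(\mathcal G)^2\le CK\ell.\tag{9}$$

*Chaining.* Put $a_{-1}=\varepsilon_0$, and $a_i=\varepsilon_{2^i}+2^{-i}\varepsilon_0$ for $i\ge0$. Approximate each $f\in\mathcal F$ within $a_i$ by some $f^{(i)}\in E_i+\mathcal N_i$, where $\dim E_i\le4^i$ and $\log|\mathcal N_i|\le2^i$. Set $E_{-1}=\mathcal N_{-1}=\{0\}$ and $f^{(-1)}=0$.

Split $f^{(i)}-f^{(i-1)}$ into its component in $E_i+E_{i-1}$ and its orthogonal component. Both have norm at most $a_i+a_{i-1}$. The first lies in a space of dimension at most $2\cdot4^i$. The second takes at most $\exp(2^{i+1})$ values as $f$ varies. By (8) and (9),

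$$V(\mathcal F)\le C\sqrt K\sum_{i\ge0}2^{i/2}(a_i+a_{i-1})\le C\sqrt K\,J(\mathcal F).$$

**Part (b).** Let $\mathcal D_\delta=(\mathcal F-\mathcal F)\cap\delta B$. Then $\varepsilon_r(\mathcal D_\delta)\le\delta$ and $\varepsilon_{2r}(\mathcal D_\delta)\le2\varepsilon_r(\mathcal F)$. By dominated convergence, $J(\mathcal D_\delta)\to0$ as $\delta\to0$. Choose $2\varepsilon_0=\delta_1>\delta_2>\dots\to0$ with $\sum_iJ(\mathcal D_{\delta_i})^2<\infty$.

Let $\tilde f_n$ be the output of the algorithm on the first $\lfloor\sqrt n\rfloor$ observations, and put $g_n=f_n-\tilde f_n$. Estimate $P_0\tilde f_n$ by the mean of $\tilde f_n$ over the remaining observations. Since $\tilde f_n\to f_0$, a conditional variance calculation shows that the error is $(P_n-P_0)f_0+o_P(n^{-1/2})$. The corresponding sample variance is consistent for $\mathrm{Var}_{P_0}f_0$.

It remains to estimate $P_0g_n$. For each $i$, apply part (a) on each dyadic block of sample sizes to the $\mathcal D_{\delta_i}$-valued algorithm $g_n1\{\|g_n\|\le\delta_i\}$. Use the $i$th of the resulting estimators when $\delta_{i+1}<\|g_n\|\le\delta_i$, and use zero when $g_n=0$. Call the error $\xi_n$. For dyadic $N$, any $x>0$ and any $i_0$,

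$$\frac1N\sum_{n=N}^{2N-1}\mathbb P(\sqrt n\,|\xi_n|>x)\le\sup_{n\ge N}\mathbb P(\|g_n\|>\delta_{i_0})+\frac{CK}{x^2}\sum_{i\ge i_0}J(\mathcal D_{\delta_i})^2.$$

Let $N\to\infty$ and then $i_0\to\infty$. It follows that $\mathbb E\min(1,\sqrt n\,|\xi_n|)$ tends to zero in Cesàro mean, and hence along a set of density one. Take $\psi_n$ to be the sum of the two estimators. ∎

### S.7 Calculations for the examples

A *cube of radius $\varepsilon$* in a $k$-dimensional space is a set $\{\varepsilon k^{-1/2}\sum_i\pm\phi_i\}$, where $(\phi_i)$ is an orthonormal basis.

**Lemma 6** *Suppose that $\mathcal F$ contains translates of $M$ cubes of radius $\varepsilon$, and that the cubes lie in mutually orthogonal $k$-dimensional spaces. If $k\ge200r$ and $Mk\ge4r^2$, then $\varepsilon_r\ge\varepsilon/2$.*

*Proof.* Suppose that $\mathcal F\subset E+\mathcal N+(\varepsilon/2)B$ with $\dim E\le r^2$ and $|\mathcal N|\le e^r$. The trace of $I-Q_E$ on one of the $M$ spaces is at most $r^2/M\le k/4$. Let $\omega$ be a uniformly chosen vertex of the cube in that space. Then $\mathbb E\langle\omega,Q_E\omega\rangle\ge3\varepsilon^2/4$.

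On the other hand, $Q_E\omega$ is within $\varepsilon/2$ of one of at most $e^r$ fixed vectors of norm at most $3\varepsilon/2$. The maximal inequality for Rademacher sums gives

$$\mathbb E\langle\omega,Q_E\omega\rangle\le\tfrac12\varepsilon^2+\tfrac32\varepsilon^2\sqrt{2r/k}\le0.65\,\varepsilon^2,$$

which is a contradiction. ∎

*Section 3.1.* Piecewise polynomials on a grid of order $r^2$ cells give the upper bound. For the lower bound, add $k\asymp r^2$ disjoint bumps of heights $\pm ck^{-s/d}$ to the constant $1/2$, and apply Lemma 6 with $M=1$.

*Section 3.2.* On a flat boundary, place any subset of $k\asymp\lambda^{-(d-1)}$ disjoint bumps of width $\lambda$ and height $c\lambda^\gamma$. This produces a translated cube with radius of order $\lambda^{\gamma/2}$. Flat boundaries at $M\asymp\lambda^{-\gamma}$ different heights in $[1/4,1/2]$ produce cubes with disjoint supports. Take $\lambda=cr^{-2/(d-1+\gamma)}$ with $c$ small. Since $\gamma<d-1$, both conditions of Lemma 6 hold.

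*Section 3.3.* Put $b_j=2^{-j(\alpha-\kappa)}$. For the lower bound, take the first level $j$ with $2^j\ge200r^2$. It contains $r$ disjoint blocks of $k=200r$ coordinates. Each block carries a cube of radius $b_jk^{-\kappa}\asymp r^{-(2\alpha-\kappa)}$, and Lemma 6 applies.

For the upper bound, let $j_0$ be the largest integer with $2^{j_0+1}\le r^2$, and let $E$ span levels $0,\dots,j_0$. At level $j_0+i$, keep the $k_i=\lfloor cr/(i^3\log r)\rfloor$ largest coefficients and round them to multiples of $b_{j_0+i}/r$. The logarithm of the number of possible outcomes is at most $\sum_iCk_i\,i\log r$, which is at most $r$ for small $c$. The $\ell_q$ constraint bounds the error at level $j_0+i$ by $b_{j_0+i}\{(k_i+1)^{-\kappa}+r^{-1/2}\}$. Summing over $i\ge1$ gives $Cr^{-(2\alpha-\kappa)}(\log r)^\kappa$. ∎
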